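\documentclass{jpsj3}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}

\title{Computational phase transition in binary compressed sensing based on worst-case lattice problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\inst{}

\abst{
In binary compressed sensing with a Gaussian matrix, $L_1$-norm minimization needs a number of observations proportional to the signal dimension $N$, although far fewer determine the signal.
We trace this gap, up to a logarithmic factor, to the worst-case complexity of lattice problems.
Suppose that there are $M$ observations with $B$ bits of precision each, that the signal has entropy $H=\Theta(N)$, and that $M\le(2-\epsilon)H/\log_2N$.
We prove that reconstruction with $MB=N^{1+\theta}$ is equivalent, under quantum reductions, to finding short independent vectors in an arbitrary $n$-dimensional lattice within a factor $2^{n^{\theta\pm o(1)}}$.
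The equivalence holds for every fixed bias of the matrix.
Under standard lattice assumptions, the transition to efficient reconstruction therefore lies at $MB=N^{2-o(1)}$, and no efficient algorithm at inverse-polynomial noise improves on $L_1$-norm minimization by more than a factor $O(\log N)$.
The reduction also shows that sparse regression with an i.i.d.\ Gaussian design is hard in a regime where the signal is identifiable.
}

\begin{document}
\maketitle

\section{Introduction}

Compressed sensing asks how few linear observations determine a structured signal, and how the signal can be computed from them \cite{Donoho,CT}.
In its simplest discrete form, an unknown $\bm x^0\in\{0,1\}^N$ is observed through
\begin{align}
\bm y=A\bm x^0,\qquad A\in\mathbb R^{M\times N},\qquad M<N .
\end{align}
The direct approach is the discrete search
\begin{align}
\min_{\bm x\in\{0,1\}^N}\|\bm x\|_0\quad\text{subject to}\quad A\bm x=\bm y,
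\label{eq:L0}
\end{align}
and the usual tractable substitute is the linear program
\begin{align}
\min_{\bm x\in[0,1]^N}\|\bm x\|_1\quad\text{subject to}\quad A\bm x=\bm y .
\label{eq:L1}
\end{align}
For random matrices and signals of density $\rho$, Eq.~(\ref{eq:L1}) has a phase transition at a positive ratio $M/N=\alpha_c\le1/2$ \cite{Stojnic,Keiper,FK}.
Doi and Ohzeki used the replica method to compute how a bias in the Gaussian entries lowers $\alpha_c$ \cite{DO}.
They adopt the relaxation because Eq.~(\ref{eq:L0}) is regarded as intractable, and they ask whether nonconvex regularization could work with fewer observations.
Both points lead to one question.
Is the discrete problem really hard on these random instances, or could a better algorithm need far fewer observations?

The answer depends on numerical precision.
Zadik and Gamarnik \cite{ZG}, following work on subset sums \cite{LO,Frieze}, showed that LLL lattice reduction \cite{LLL} recovers the signal from a single observation known to about $N^2$ bits.
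At ordinary precision, the evidence for hardness concerns particular classes of methods: convex penalties \cite{CM}, first-order iterations \cite{CMW}, local search \cite{GZ}, and low-degree polynomials \cite{FP}.
Reductions that apply to all efficient algorithms use adversarial or correlated matrices \cite{ZWJ,BDT}, or mixed or corrupted observations \cite{BB}.
The closest result is due to Gupte, Vafa, and Vaikuntanathan \cite{GVV24}.
From lattice assumptions, they prove hardness of sparse regression for ill-conditioned matrices in the identifiable regime, and for essentially isotropic Gaussian matrices in the regime with many solutions.
Lattice hardness is also known for perceptron and number partitioning problems without a planted signal \cite{VV}.
We know of no earlier reduction from a worst-case problem to the reconstruction of an identifiable signal from an i.i.d.\ Gaussian matrix.

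We give such a reduction and show that it is tight in the precision.
Let each observation have $B$ bits of precision, and let $M$ be anywhere between $1$ and $(2-\epsilon)H/\log_2N$, where $H$ is the entropy of the signal.
We prove that the complexity of reconstruction is governed by the product $MB$ alone.
When $MB=N^{1+\theta}$, reconstruction is equivalent to a worst-case lattice problem with approximation factor $2^{n^{\theta\pm o(1)}}$.
Thus, a decoder that lowers the exponent $2$ in the requirement of Ref.~\cite{ZG} would improve on lattice reduction for every lattice.
For signals with $k$ ones and inverse-polynomial noise, our lower bound on $M$ is within a factor of about $\ln k$ of what $L_1$-norm minimization achieves.

The proof uses several ideas from cryptography.
Replacing a random matrix by an indistinguishable one that loses information is the lossy-function method \cite{PW,GKPV}.
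Micciancio and Peikert \cite{MP} and D\"ottling and M\"uller-Quade \cite{DM} applied it to modular equations with small unknowns, and our counting argument is modeled on Ref.~\cite{MP}.
Lifting uniform residues to Gaussian variables is standard \cite{MR,GVV22}, as are the short-secret form of learning with errors \cite{ACPS} and the packing of residues into the digits of one number \cite{LPS,BLPRS}.
We combine these to build a matrix that looks Gaussian but whose real, unreduced observations carry an amount of information independent of $B$.

Section 2 defines the observation models and the lattice problems.
Section 3 states the reduction and derives the hardness results.
Section 4 gives matching algorithms and the resulting phase diagram, and Section 5 describes what remains open.
The Appendix proves the reduction in full.

\section{Problem Settings}

We write $\log$ for $\log_2$ and $h$ for the binary entropy function.
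As in Ref.~\cite{DO}, the entries of the matrix are independent with
\begin{align}
A_{\mu j}\sim\mathcal N\!\left(\frac{\gamma}{N},\frac1N\right),
\end{align}
where $\gamma\in\mathbb R$ is the bias.
We consider two ways of limiting the precision to $B$ bits, where $B\ge0$ is an integer.
\begin{itemize}
\item[(N)] \textit{Noisy observations.}
The decoder receives $A$ and $\bm y=A\bm x^0+2^{-B}\bm\xi/\sqrt N$, where $\bm\xi\sim\mathcal N(\bm 0,I_M)$.
At $B=0$ the noise has the standard deviation of one matrix entry.
\item[(R)] \textit{Noiseless observations with a rounded matrix.}
The decoder receives the integer matrix $D=\lfloor2^B\sqrt NA\rfloor$, rounded entrywise, and the exact product $D\bm x^0$.
\end{itemize}

The signal is independent of $A$ and $\bm\xi$.
It is drawn from an efficiently samplable distribution $P_0$ on $\{\bm x\in\mathbb Z^N:\|\bm x\|_2^2\le k\}$, where $k\ge1$.
Success is specified by an efficiently checkable relation between the output $\hat{\bm x}$ and $\bm x^0$.
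We let $H$ be any number such that
\begin{align}
P_0\{\bm x:\hat{\bm x}\text{ is a success for }\bm x\}\le2^{-H}\qquad\text{for every fixed }\hat{\bm x}.
\label{eq:H}
\end{align}
The main examples are the following, with $0<\rho<1$ and $\eta>0$ fixed.
\begin{itemize}
\item[(a)] The entries are independent Bernoulli($\rho$) variables.
Success means that $\hat{\bm x}=\bm x^0$ and $|\sum_jx^0_j-\rho N|\le N^{2/3}$.
The second condition fails with probability $e^{-\Omega(N^{1/3})}$.
Here $k=N$ and $H=Nh(\rho)-o(N)$.
\item[(b)] The signal is uniform among binary vectors with $k$ ones, and success means $\hat{\bm x}=\bm x^0$.
Here $H=\log\binom Nk$.
\item[(c)] The signal is as in (a), and success means $\|\hat{\bm x}-\bm x^0\|_2^2/N\le\rho(1-\rho)-\eta$.
This asks only for an improvement over the constant estimate $\rho$.
We may clip $\hat{\bm x}$ to $[0,1]^N$, and Hoeffding's inequality then allows $H=2\eta^2N$.
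\end{itemize}
Decoders may be randomized or quantum.
All parameters are efficiently computable from $N$.
As usual in lattice reductions, we treat real arithmetic and one-dimensional Gaussian sampling as exact, since both can be carried out efficiently to any required accuracy.

For a full-rank lattice $\mathcal L\subset\mathbb R^n$, let $\lambda_i(\mathcal L)$ be the least radius of a ball about the origin that contains $i$ linearly independent lattice vectors.
The \textit{shortest independent vectors problem} $\mathrm{SIVP}_\Gamma$ asks, given any basis of any $\mathcal L$, for $n$ linearly independent lattice vectors of length at most $\Gamma\lambda_n(\mathcal L)$.
The LLL algorithm achieves $\Gamma=2^{n/2}$ in polynomial time \cite{LLL}.
No polynomial-time algorithm, classical or quantum, is known for $\Gamma=2^{n^\theta}$ with any fixed $\theta<1$.

Let $\chi$ be the distribution of an $\mathcal N(0,n)$ variable rounded to the nearest integer.
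In the \textit{learning with errors} problem $\mathrm{LWE}(n,q)$, one receives $(P,\bm b)$, where $P$ is a uniform matrix over $\mathbb Z_q$ with $n$ columns and one row per sample.
Either $\bm b$ is uniform and independent of $P$, or $\bm b=P\bm u+\bm e\bmod q$, where $\bm u\in\mathbb Z_q^n$ is uniform and $\bm e$ has independent $\chi$ entries.
The advantage of a test is the difference between its acceptance probabilities in the two cases.
We use the following published result.

\begin{fact}[Refs.~\cite{Regev,PRS}]\label{fact:LWE}
Let $q\ge n^2$ be an integer with $\log q\le n^{O(1)}$.
Suppose that a test for $\mathrm{LWE}(n,q)$ has advantage $n^{-O(1)}$ and uses $n^{O(1)}$ samples.
With this test as a subroutine, a polynomial-time quantum algorithm solves $\mathrm{SIVP}_\Gamma$ on every $n$-dimensional lattice, with $\Gamma=q\sqrt n\,(\log n)^{O(1)}$.
\end{fact}

In the notation of those papers the error rate is $\sqrt{2\pi n}/q$, whose product with $q$ exceeds the required $2\sqrt n$.
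Their errors are continuous, and rounding converts their samples into ours.

\section{Reduction Analysis}

We replace $A$ by a matrix that an efficient algorithm cannot distinguish from it, but for which reconstruction is impossible.
Rescale the matrix to $X=s\sqrt NA$, with $s$ of order $\sqrt{\ln N}$.
The fractional parts of the entries of $X$ are then almost uniform.
We fill their first $r$ digits in base $q$ with LWE samples, so that the digits in each column are a linear function modulo $q$ of a short integer seed.
For an integer signal, $X\bm x^0$ is then determined to high accuracy by a sum of seeds, the carries between digits, and $M$ integer parts.
These can be described by a number $\Lambda$ of bits that does not depend on $q$ or $B$.
If $\Lambda<H$, every decoder fails on the new matrix.

\begin{theorem}\label{thm:red}
Let $n,r\ge1$ be integers, let $q\ge2$ be a power of two, and let $0<p\le1$.
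Define
\begin{align}
s&=\sqrt{\ln\frac{32N(n+Mr)}{p}},\qquad K=2ks\sqrt n,\qquad L=s\sqrt k\,(|\gamma|+2s),
\label{eq:sKL}\\
\Lambda_{\rm N}&=M\log(3L)+\bigl(n+M(r-1)\bigr)\log(5K),\qquad
\Lambda_{\rm R}=\Lambda_{\rm N}+M\log(2k+3).
\label{eq:Lambda}
\end{align}
Put $\Lambda=\Lambda_{\rm N}$ in model {\rm(N)} and $\Lambda=\Lambda_{\rm R}$ in model {\rm(R)}.
Suppose that
\begin{align}
q^r\ge4k\sqrt{nM}\,2^B\qquad\text{and}\qquad\Lambda\le H-2\log(16/p).
\label{eq:cond}
\end{align}
If a decoder succeeds with probability at least $p$, then there is a test for $\mathrm{LWE}(n,q)$ with advantage at least $p/(8N)$.
The test uses $n+Mr$ samples, one call to the decoder, and polynomial additional time.
\end{theorem}

The proof is in the Appendix.
The parameter $r$ lets us spread the precision of a few observations over many LWE samples.
Choosing it so that $Mr\ge n$ gives a statement that depends on $B$ only through $MB$.

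\begin{theorem}\label{thm:hard}
Fix $\gamma\in\mathbb R$ and $\epsilon,c>0$.
Suppose that $N^c\le k,H\le N^{1/c}$ and $B\le N^{1/c}$, and that
\begin{align}
M\le(2-\epsilon)\frac{H}{\log k}\ \text{ in model {\rm(N)}},\qquad
M\le\Bigl(\frac23-\epsilon\Bigr)\frac{H}{\log k}\ \text{ in model {\rm(R)}}.
\label{eq:range}
\end{align}
There is a constant $c'>0$ with the following property.
Given a decoder that succeeds with probability at least $N^{-1/c}$ as a subroutine, a polynomial-time quantum algorithm solves $\mathrm{SIVP}_\Gamma$ on every lattice of dimension at most $n$, where
\begin{align}
n=\Bigl\lfloor\frac{c'H}{\log N}\Bigr\rfloor,\qquad\Gamma=2^{MB/n}N^{O(1)} .
\label{eq:Gamma}
\end{align}
\end{theorem}

\begin{pf}
Take $p=N^{-1/c}$ and $r=1+\lfloor n/M\rfloor$, so that $M(r-1)\le n<Mr$.
Let $q$ be the least power of two that is at least $\max\{n^2,4k\sqrt{nM}\}\,2^{B/r}$.
The first condition in Eq.~(\ref{eq:cond}) holds, and $q\le2^{MB/n}N^{O(1)}$.

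Since $s=O(\sqrt{\log N})$ and $k\ge N^c$, we have $\log(3L)=(\frac12+o(1))\log k$.
Also, $\log(5K)\le C\log N$ for all $c'\le1$ and large $N$, where $C$ depends only on $c$.
In either model, Eqs.~(\ref{eq:Lambda}) and (\ref{eq:range}) give
\begin{align*}
\Lambda\le\bigl(1-\epsilon/2+2Cc'+o(1)\bigr)H .
\end{align*}
With $c'=\min\{1,\epsilon/(8C)\}$, the second condition in Eq.~(\ref{eq:cond}) holds for large $N$.
Because $N=n^{O(1)}$, Theorem~\ref{thm:red} and Fact~\ref{fact:LWE} prove the claim in dimension $n$.
An integer lattice of smaller dimension can be padded by orthogonal copies of $\mathbb Z$.
This leaves its last successive minimum unchanged, and projecting the answer solves the original instance.
\end{pf}

For inverse-polynomial noise, the factor $\Gamma$ is polynomial.

\begin{corollary}\label{cor:poly}
Assume that no polynomial-time quantum algorithm solves $\mathrm{SIVP}$ within a polynomial factor.
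Consider model {\rm(N)} with fixed $\gamma$ and $B=O(\log N)$, and fix $\epsilon>0$.
In each of the following cases, no polynomial-time decoder has inverse-polynomial success probability for all large $N$.
\begin{itemize}
\item[(i)] Example {\rm(a)}, with $M\le(2-\epsilon)h(\rho)N/\log N$.
\item[(ii)] Example {\rm(b)}, with $N^{\Omega(1)}\le k\le N/2$ and $M\le(2-\epsilon)\ln\binom Nk/\ln k$.
\item[(iii)] Example {\rm(c)}, with $M=o(N/\log N)$.
\item[(iv)] Exact recovery of a uniform signal in $\{0,\dots,Q-1\}^N$, with $Q=\lceil N^a\rceil$ for fixed $a>0$ and $M/N\le2a/(2a+1)-\epsilon$.
\end{itemize}
\end{corollary}

\begin{pf}
In (iv), take $k=NQ^2$ and $H=N\log Q$.
In every case Eq.~(\ref{eq:range}) holds, possibly with a smaller $\epsilon$.
Moreover $M=O(n)$, so $MB/n=O(\log N)$ in Eq.~(\ref{eq:Gamma}).
\end{pf}

At $B=0$, one observation can carry about $\frac12\log k$ bits, so about $2H/\log k$ observations are needed even with unlimited computation.
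Theorem~\ref{thm:hard} says that further digits do not help an efficient decoder to go below this number, unless they help it to solve a lattice problem.

Case (i) is within a factor $O(\log N)$ of the threshold $\alpha_cN$ of Eq.~(\ref{eq:L1}).
It applies to every efficient method, including those based on nonconvex regularization.
For $k=o(N)$ and $\gamma=0$, $L_1$-norm minimization succeeds with $(2+o(1))k\ln(N/k)$ observations \cite{CRPW}, and case (ii) is within a factor of about $\ln k$ of this number.
Case (iv) gives hardness at a fixed compression ratio for signals with a growing alphabet.

The bias enters only through $\log L$.
In fact, the proof uses only that each row of $\sqrt N\,\mathbb E[A]$ has norm at most $|\gamma|$.
Hence Theorems~\ref{thm:red} and \ref{thm:hard} hold for every deterministic, efficiently computable mean matrix with this property.

\section{Reconstruction Algorithms}

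We first check that the hard region contains instances whose signal is determined by the data.

\begin{proposition}\label{prop:it}
Consider example {\rm(a)} or {\rm(b)}, in either model, with $M\le N$ and $H\to\infty$.
If $M(B-\log\ln N)\ge(1+\epsilon)H$ for a fixed $\epsilon>0$, exhaustive search recovers $\bm x^0$ with probability $1-o(1)$.
\end{proposition}

\begin{pf}
Search the $2^{H+o(H)}$ binary vectors of admissible weight.
In model (N), accept $\bm x$ if $\sqrt N\|\bm y-A\bm x\|_\infty\le2^{-B}\ln N$.
The true signal passes with probability $1-o(1)$.
For $\bm x\ne\bm x^0$, the entries of $\sqrt N(\bm y-A\bm x)$ are independent Gaussian variables of variance at least one.
Thus $\bm x$ passes with probability at most $(2^{-B}\ln N)^M$.

In model (R), accept $\bm x$ if $D\bm x=D\bm x^0$.
Each entry of $D$ takes any given value with probability at most $2^{-B}$, so a wrong $\bm x$ passes with probability at most $2^{-MB}$.
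A union bound finishes both cases.
\end{pf}

For instance, take $M=\lfloor h(\rho)N/\log N\rfloor$ and $B=\lceil2\log N\rceil$ in model (N).
The signal is then identifiable, while Corollary~\ref{cor:poly}(i) rules out its efficient recovery.
Increasing the constant in $B$ makes the ratio between the computational and statistical sample sizes arbitrarily large.

We next give a converse to Theorem~\ref{thm:hard}.
It is a version of the lattice decoders of Refs.~\cite{LO,Frieze,ZG} that works with any approximation factor.

\begin{theorem}\label{thm:easy}
Let $M\le N$ and $1\le\Gamma\le2^{MB/(2N)}/N^3$.
In either model, every $\bm x^0\in\{0,1\}^N$ can be recovered with probability $1-o(1)$, in time polynomial in $N$ and $B$, using one call to $\mathrm{SIVP}_\Gamma$ in dimension $N+M$.
\end{theorem}

\begin{pf}
In model (N), compute $D=\lfloor2^B\sqrt NA\rfloor$ and $\bm t=\lfloor2^B\sqrt N\bm y\rfloor$.
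In model (R), put $\bm t=D\bm x^0$.
With probability $1-o(1)$, we have $\|\bm t-D\bm x^0\|_\infty\le2N$.
Define
\begin{align*}
R=\bigl\lfloor2^{MB/(2N)}/8\bigr\rfloor,\qquad
W=1+R\Bigl(1+\sum_{\mu,j}|D_{\mu j}|\Bigr),\qquad
\mathcal L=\{(\bm v,D\bm v+W\bm w):\bm v\in\mathbb Z^N,\ \bm w\in\mathbb Z^M\}.
\end{align*}
The point $(\bm 0,\bm t)$ is within distance $3N^{3/2}$ of the lattice point $(\bm x^0,D\bm x^0)$.

By the choice of $W$, a nonzero lattice vector of length at most $R$ has $\bm w=\bm0$.
It therefore gives a nonzero $\bm v$ with $\|\bm v\|_\infty\le R$ and $\|D\bm v\|_\infty\le R$.
Fix such a candidate $\bm v$, choose $j$ with $v_j\ne0$, and condition on the other columns of $D$.
In each row, at most $2R+1$ values of $D_{\mu j}$ are allowed.
A union bound over $\bm v$ gives
\begin{align*}
\Pr[\lambda_1(\mathcal L)\le R]\le(2R+1)^{N+M}2^{-MB}\le2^{-2N},
\end{align*}
where we used $2R+1\le2^{MB/(2N)-1}$.

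Suppose that $\lambda_1(\mathcal L)>R$.
Banaszczyk's inequality $\lambda_1(\mathcal L)\lambda_d(\mathcal L^*)\le d$ holds for a $d$-dimensional lattice and its dual \cite{Ban}.
Hence the $\mathrm{SIVP}_\Gamma$ call on $\mathcal L^*$ returns $N+M$ independent dual vectors of length at most $2N\Gamma/R\le32/N^2$.
The inner product of each with $(\bm x^0,D\bm x^0)$ is an integer.
It differs from the inner product with $(\bm0,\bm t)$ by at most $96/\sqrt N$, which is less than $1/2$ for large $N$.
Rounding gives all these integers, and solving the resulting linear system gives $\bm x^0$.
\end{pf}

With the LLL algorithm, Theorem~\ref{thm:easy} gives a classical polynomial-time decoder whenever $MB\ge3N^2$.
To compare the two directions in general, define
\begin{align}
\theta_*=\inf\bigl\{\theta>0:\ \mathrm{SIVP}_{2^{n^\theta}}\text{ has a polynomial-time quantum algorithm}\bigr\}.
\end{align}
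We have $0\le\theta_*\le1$, and the assumption that lattice problems are hard for subexponential factors says that $\theta_*=1$.
The following statement uses no complexity assumption.

\begin{theorem}\label{thm:main}
Consider example {\rm(a)} with fixed $\rho$ and $\gamma$, in either model.
Let $M=M(N)$ satisfy Eq.~(\ref{eq:range}), and let $MB=N^{1+\theta+o(1)}$ with $\theta\ge0$.
\begin{itemize}
\item[(i)] If $\theta>\theta_*$, a polynomial-time quantum decoder succeeds with probability $1-o(1)$.
\item[(ii)] If $\theta<\theta_*$, no polynomial-time decoder, classical or quantum, has inverse-polynomial success probability for all large $N$.
\end{itemize}
\end{theorem}

\begin{pf}
For (i), choose $\theta'$ with $\theta_*<\theta'<\theta$.
Then $2^{(N+M)^{\theta'}}\le2^{MB/(2N)}/N^3$ for large $N$, and Theorem~\ref{thm:easy} applies.
For (ii), choose $\theta'$ with $\theta<\theta'<\theta_*$.
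In Eq.~(\ref{eq:Gamma}) we have $n=\Theta(N/\log N)$ and $\log\Gamma\le N^{\theta+o(1)}$.
A decoder would therefore solve $\mathrm{SIVP}_{2^{n^{\theta'}}}$ in quantum polynomial time in every large dimension.
This contradicts the definition of $\theta_*$.
\end{pf}

Table~\ref{tab:phase} collects the phases.
The boundary in Theorem~\ref{thm:main} is the same for a single observation and for order $N/\log N$ observations, and it is independent of the density and the bias.

\begin{table}[htbp]
\centering
\caption{Phases of exact reconstruction in example (a), for $M$ in the range of Eq.~(\ref{eq:range}). The lattice dimension is $n=N^{1+o(1)}$. The reductions from SIVP are quantum.}
\label{tab:phase}
\begin{tabular}{ll}
\hline
Total precision & Complexity of reconstruction\\
\hline
$MB=O(N)$ & at least as hard as SIVP with a polynomial factor\\
$MB=N^{1+\theta}$, $0<\theta<1$ & equivalent to SIVP with factor $2^{n^{\theta\pm o(1)}}$\\
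$MB\ge3N^2$ & classical polynomial time\\
\hline
\end{tabular}
\end{table}

The reductions also transfer running times.
Block reduction attains the factor $2^{n^\theta}$ in time $\exp(n^{1-\theta+o(1)})$ \cite{Schnorr}.
Theorem~\ref{thm:easy} then gives a decoder for the middle row of Table~\ref{tab:phase} that runs in time $\exp(N^{1-\theta+o(1)})$.
By Theorem~\ref{thm:hard}, a decoder with an exponent smaller than $1-\theta$ would give the same improvement for every lattice, on a quantum computer.

\section{Conclusion}

We have shown that binary compressed sensing with a Gaussian matrix, biased or not, is equivalent to a worst-case lattice problem throughout the range of Eq.~(\ref{eq:range}).
The total precision $MB$ fixes the approximation factor.
Under standard lattice assumptions, this gives a hard phase in which the signal is identifiable.
It also shows that the precision exponent of LLL decoding is optimal, and that $L_1$-norm minimization uses an optimal number of observations up to a logarithmic factor at inverse-polynomial noise.

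Two questions remain open.
The first concerns binary signals with $N/\log N\ll M<\alpha_cN$.
We prove no hardness in this range, so our results allow the constant-factor gains from nonconvex regularization that Ref.~\cite{DO} asks about.
The counting argument stops because the integer parts of the observations can then hold $H$ bits by themselves.
The second concerns the precision needed for very sparse signals.
For $N^{\Omega(1)}\le k\le N/2$ and $\theta_*=1$, Theorem~\ref{thm:hard} gives hardness up to $MB=k^{2-\delta}$ for every $\delta>0$, while our polynomial-time decoder needs $MB$ of order $N^2$.
The exponents agree only when $k=N^{1-o(1)}$.

\section*{Appendix: Detailed proof of Theorem \ref{thm:red}}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

Put $m=Mr$, and index $m$ coordinates by pairs $(\mu,t)$ with $1\le\mu\le M$ and $1\le t\le r$.
Equation~(\ref{eq:sKL}) gives
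\begin{align}
e^{-s^2}=\frac{p}{32N(n+m)},\qquad s>2,\qquad K\ge4k,\qquad L\ge2s^2 .
\label{eq:basic}
\end{align}
We construct a test on arrays of digits, bound its acceptance probability for uniform and for structured digits, and then convert it into a test for LWE.

\medskip\noindent\textit{Step 1: the test.}
The input is an array $T\in\{0,\dots,q-1\}^{m\times N}$.
Draw independent uniform variables $V_{\mu j}\in[0,1)$ and set
\begin{align}
U_{\mu j}=\sum_{t=1}^rq^{-t}T_{(\mu,t),j}+q^{-r}V_{\mu j}.
\end{align}
Given $U$, draw independent integers $Z_{\mu j}$ with
\begin{align*}
\Pr[Z_{\mu j}=z]\propto\exp\left(-\frac{(z+U_{\mu j}-s\gamma/\sqrt N)^2}{2s^2}\right).
\end{align*}
Put $X=Z+U$ and $A=X/(s\sqrt N)$.
Draw $\bm x^0\sim P_0$, form the input of model (N) or (R) from this $A$, and run the decoder.
The test accepts if the decoder succeeds and $\|X\bm x^0\|_\infty\le L$.
Both conditions can be checked, because the test has drawn $\bm x^0$ itself.

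\medskip\noindent\textit{Step 2: uniform digits.}
If $T$ is uniform, the $U_{\mu j}$ are independent and uniform on $[0,1)$.
By Poisson summation, the fractional part of an $\mathcal N(s\gamma/\sqrt N,s^2)$ variable has a density that differs from $1$ by at most
\begin{align*}
2\sum_{l\ge1}e^{-2\pi^2s^2l^2}\le2e^{-s^2}.
\end{align*}
The distribution used for $Z_{\mu j}$ is exactly that of the integer part of this variable, given its fractional part.
Hence $X$ is within total variation distance $MNe^{-s^2}\le p/32$ of a matrix with independent $\mathcal N(s\gamma/\sqrt N,s^2)$ entries.

For that Gaussian matrix, the decoder succeeds with probability at least $p$.
Given $\bm x^0$, each entry of $X\bm x^0$ is Gaussian, with mean at most $s|\gamma|\sqrt k$ in absolute value and standard deviation at most $s\sqrt k$.
Thus $\|X\bm x^0\|_\infty>L$ has probability at most $2Me^{-2s^2}\le p/16$.
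It follows that
\begin{align}
\Pr[\text{accept}\mid\text{uniform digits}]\ge\frac{3p}4 .
\label{eq:unif}
\end{align}

\medskip\noindent\textit{Step 3: structured digits give few possible observations.}
Let $\Phi\in\mathbb Z_q^{m\times n}$ be uniform.
Call a column of $T$ structured if it has the form
\begin{align}
\bm T_j=\Phi\bm e_j+\bm e'_j\bmod q,
\label{eq:struct}
\end{align}
where $\bm e_j\in\mathbb Z^n$ and $\bm e'_j\in\mathbb Z^m$ have fresh independent $\chi$ entries.
Suppose that all columns are structured, with the same $\Phi$.

A $\chi$ variable exceeds $2s\sqrt n$ in absolute value only if the underlying Gaussian exceeds $s\sqrt{2n}$ in absolute value.
This has probability at most $2e^{-s^2}$.
By Eq.~(\ref{eq:basic}), all entries of all $\bm e_j$ and $\bm e'_j$ are at most $2s\sqrt n$ in absolute value, except with probability $p/16$.
Fix such an outcome, together with $\Phi$, $V$, and $Z$.
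The signal is independent of these variables.

Let $\bm x$ be in the support of $P_0$.
Since it is an integer vector, $\|\bm x\|_1\le\|\bm x\|_2^2\le k$.
The vectors
\begin{align*}
\bm f=\sum_jx_j\bm e_j,\qquad\bm f'=\sum_jx_j\bm e'_j
\end{align*}
therefore have integer entries in $[-K,K]$.
Let $\bm w(\bm f)\in\{0,\dots,q-1\}^m$ represent $\Phi\bm f$ modulo $q$.
By Eq.~(\ref{eq:struct}), there is a carry vector $\bm\kappa\in\mathbb Z^m$ such that, over the integers,
\begin{align}
T\bm x=\bm w(\bm f)+\bm f'+q\bm\kappa,\qquad\|\bm\kappa\|_\infty\le k+1+\frac Kq\le K .
\end{align}
Substituting this into $X\bm x=Z\bm x+U\bm x$ gives
\begin{align}
(X\bm x)_\mu=\underbrace{z_\mu+\sum_{t=1}^rq^{-t}w_{\mu t}(\bm f)+\sum_{t=1}^{r-1}q^{-t}g_{\mu t}}_{\psi_\mu(\bm x)}
+q^{-r}\bigl(f'_{\mu r}+(V\bm x)_\mu\bigr),
\label{eq:decomp}
\end{align}
where
\begin{align*}
z_\mu=(Z\bm x)_\mu+\kappa_{\mu1}\in\mathbb Z,\qquad
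g_{\mu t}=f'_{\mu t}+\kappa_{\mu,t+1}\in\mathbb Z\cap[-2K,2K].
\end{align*}
The last term of Eq.~(\ref{eq:decomp}) is at most $2Kq^{-r}$ in absolute value.
The first condition in Eq.~(\ref{eq:cond}) then yields
\begin{align}
\|X\bm x-\bm\psi(\bm x)\|_\infty\le\frac{s\,2^{-B}}{\sqrt M}.
\label{eq:close}
\end{align}

Let $\mathcal G$ be the set of signals with $\|X\bm x\|_\infty\le L$, and let $\mathcal Y=\{\bm\psi(\bm x):\bm x\in\mathcal G\}$.
There are at most $(2K+1)^n$ choices of $\bm f$ and at most $(4K+1)^{M(r-1)}$ choices of the $g_{\mu t}$.
For $\bm x\in\mathcal G$, Eq.~(\ref{eq:close}) gives $|\psi_\mu(\bm x)|\le L+s$.
Once $\bm f$ and the $g_{\mu t}$ are fixed, this leaves at most $2(L+s)+1\le3L$ choices for each integer $z_\mu$.
Consequently,
\begin{align}
|\mathcal Y|\le(3L)^M(5K)^{n+M(r-1)}=2^{\Lambda_{\rm N}} .
\label{eq:count}
\end{align}

\medskip\noindent\textit{Step 4: the decoder fails on structured digits.}
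Keep the variables of Step 3 fixed, and first consider model (N).
The rescaled observation is $s\sqrt N\bm y=X\bm x^0+s2^{-B}\bm\xi$.
For $\bm\psi\in\mathcal Y$, let $\pi(\bm\psi,\bm x)$ be the probability that the output is a success for $\bm x$ when the rescaled observation is instead $\bm\psi+s2^{-B}\bm\xi$.
For fixed $\bm\psi$, the distribution of the output does not depend on $\bm x$.
Equation~(\ref{eq:H}) therefore gives
\begin{align}
\sum_{\bm x}P_0(\bm x)\,\pi(\bm\psi,\bm x)\le2^{-H}.
\label{eq:guess}
\end{align}
By Eq.~(\ref{eq:close}), the Euclidean distance between $X\bm x$ and $\bm\psi(\bm x)$ is at most the noise level $s2^{-B}$.
The likelihood ratio of the two Gaussian observations thus has second moment at most $e$.
By the Cauchy--Schwarz inequality, the true success probability for $\bm x\in\mathcal G$ is at most $\sqrt{e\,\pi(\bm\psi(\bm x),\bm x)}$.
Jensen's inequality and Eqs.~(\ref{eq:count}) and (\ref{eq:guess}) now bound the acceptance probability by
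\begin{align}
\sum_{\bm x\in\mathcal G}P_0(\bm x)\sqrt{e\,\pi(\bm\psi(\bm x),\bm x)}
\le\Biggl(e\sum_{\bm\psi\in\mathcal Y}\sum_{\bm x}P_0(\bm x)\,\pi(\bm\psi,\bm x)\Biggr)^{1/2}
\le\sqrt{e\,2^{\Lambda_{\rm N}-H}} .
\end{align}

In model (R), the matrix is $D=\lfloor2^BX/s\rfloor$.
For $\bm x\in\mathcal G$, the integer vector $D\bm x$ satisfies
\begin{align*}
\|D\bm x-2^B\bm\psi(\bm x)/s\|_\infty\le\|\bm x\|_1+1\le k+1 .
\end{align*}
It therefore takes at most $(2k+3)^M|\mathcal Y|\le2^{\Lambda_{\rm R}}$ values.
Applying Eq.~(\ref{eq:H}) to the output for each value bounds the acceptance probability by $2^{\Lambda_{\rm R}-H}$.

In both models, the second condition in Eq.~(\ref{eq:cond}) makes the bound at most $\sqrt e\,p/16$.
Adding the exceptional probability from Step 3, we obtain
\begin{align}
\Pr[\text{accept}\mid\text{structured digits}]\le\frac{(1+\sqrt e)\,p}{16}\le\frac p4 .
\label{eq:lossy}
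\end{align}

\medskip\noindent\textit{Step 5: a test for LWE.}
Let $a_j$ be the acceptance probability when the first $j$ columns of $T$ are structured and the others are uniform.
Equations~(\ref{eq:unif}) and (\ref{eq:lossy}) give $a_0-a_N\ge p/2$.

Given an LWE instance with $n+m$ samples, split it into the first $n$ samples $(P_1,\bm b_1)$ and the remaining $m$ samples $(P_2,\bm b_2)$.
Reject if $P_1$ is not invertible modulo $q$.
Since $q$ is a power of two, $P_1$ is invertible with probability $\prod_{i=1}^n(1-2^{-i})>1/4$, in both cases of the LWE problem.
When it is invertible, set
\begin{align}
\Phi=-P_2P_1^{-1},\qquad\bm T_*=\bm b_2+\Phi\bm b_1\bmod q .
\end{align}
The matrix $\Phi$ is uniform.
If $\bm b$ is uniform, then $\bm T_*$ is uniform and independent of $\Phi$.
If $\bm b_1=P_1\bm u+\bm e$ and $\bm b_2=P_2\bm u+\bm e'$, the secret cancels and $\bm T_*=\Phi\bm e+\bm e'\bmod q$ is a structured column.

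Choose $J$ uniformly from $\{1,\dots,N\}$.
Generate $J-1$ structured columns from $\Phi$, use $\bm T_*$ as column $J$, and fill the remaining columns uniformly.
Run the test of Step 1 on this array.
Given $J$ and the invertibility of $P_1$, it accepts with probability $a_{J-1}$ in the uniform case and $a_J$ in the LWE case.
Its advantage is therefore at least
\begin{align}
\frac14\cdot\frac1N\sum_{J=1}^N(a_{J-1}-a_J)=\frac{a_0-a_N}{4N}\ge\frac{p}{8N}.
\end{align}
The test calls the decoder once, and every other operation takes polynomial time.
This proves Theorem~\ref{thm:red}.\hfill$\square$

\end{document}
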